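# Beyond the Typical Class Gap: Saddlepoint Laws for Per-Class Errors under Spectral Imbalance

Claude

*Autonomous unpublished manuscript*

## Abstract

When two classes have different covariance spectra, a linear classifier trained on balanced data can err more often on one of them. Kaushik et al. (2024) found the limit in probability of each class error in a high-dimensional Gaussian mixture, assuming diagonal covariances and uniqueness in a scalar min-max problem. We determine the *distribution* of these errors up to a factor $1+O(1/n)$. The approximation is an explicit saddlepoint formula. It holds on a neighborhood of the typical value that does not shrink with $n$, so it stays accurate for exponentially rare training sets. The covariances need not commute, and the loss may be nonsmooth and grow arbitrarily fast. Uniqueness of the typical value is proved rather than assumed. As a consequence, we obtain one tail formula for the class gap that covers normal, moderate and large deviations, prefactor included.

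## 1. Introduction

Equal sample sizes do not guarantee equal accuracy across classes. Kaushik et al. (2024) traced part of this disparity to *spectral imbalance*, a mismatch between the eigenvalues of the class covariances. Their Theorem 1 shows that the per-class errors of ridge-regularized empirical risk minimization (ERM) converge in probability when the sample size $n$ and dimension $p$ grow proportionally.

That limit describes a typical training set. It does not say how often training produces a class gap above a given tolerance. In fixed dimension, saddlepoint approximations answer such questions with small relative error. When $p\asymp n$, the results we know for general convex losses give limits, Gaussian approximations with additive error, or one-sided exponential bounds (Section 4).

We prove a saddlepoint approximation in the proportional regime. Our contributions are these:

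- In Theorem 1(a), we show that the per-class errors concentrate exponentially around the unique solution of a scalar system, without requiring the covariances to commute or converge.
- In Theorem 1(b), our main result, we give their joint law with relative error $O(1/n)$.
- In Section 3.3, we derive a tail formula of the same accuracy and apply it to the three types of imbalance studied by Kaushik et al.

## 2. Why relative error?

Let $\mathbf x\mid y\sim\mathcal N(y\theta^*,\Sigma_y)$ with $y=\pm1$, and let $Q$ be the Gaussian tail function. The rule $\operatorname{sign}\langle\mathbf x,\hat\theta\rangle$ has per-class probability of error

$$\mathrm{POE}(\hat\theta\mid y)=Q\big(\langle\hat\theta,\theta^*\rangle/\|\Sigma_y^{1/2}\hat\theta\|\big).$$

The class gap is the absolute difference of the two errors, and it is random through $\hat\theta$.

Suppose we want the probability that the gap exceeds a tolerance. A central limit theorem is uninformative once that probability falls below its additive error. A large deviation exponent leaves an unknown factor $e^{o(n)}$. A relative-error approximation has neither defect. It must be built from the actual covariances rather than their limiting spectra, because a change of order $1/n$ in the exponent already changes the probability by a constant factor.

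## 3. A sharp characterization of the per-class errors

### 3.1 Problem formulation

We allow a fixed number $K$ of groups, with index sets $I_k$ and proportions $\pi_k=|I_k|/n$. The signed samples $u_i=y_i\mathbf x_i$ are independent, with $u_i\sim\mathcal N(m_k,\Sigma_k)$ for $i\in I_k$. The estimator is

$$\hat\theta=\arg\min_{\theta\in\mathbb R^p}\ \frac1n\sum_{k}\sum_{i\in I_k}\mathcal L_k(\langle u_i,\theta\rangle)+r\|\theta\|^2,\qquad \lambda:=2r>0 .$$

Put $a_k=\langle m_k,\theta\rangle$ and $q_k=\theta^\top\Sigma_k\theta$. Then $\mathrm{POE}_k=Q(a_k/\sqrt{q_k})$ at $\theta=\hat\theta$, with the value $1/2$ if $\hat\theta=0$. The model of Section 2 has $K=2$, $m_k=\theta^*$ and a common loss.

Fix $H\in\mathbb R^{d\times K}$ and define

$$\mathfrak h(a,q)=H\big(Q(a_k/\sqrt{q_k})\big)_{k\le K},\qquad \hat h=H(\mathrm{POE}_k)_{k\le K}.$$

Choices of $H$ give one class error, all errors jointly, the average error, or the signed class gap.

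**Notation.** Write $\tau(X)=\operatorname{Tr}(X)/n$, $\zeta_k^2=m_k^\top\Sigma_k^{-1}m_k$, and

$$R(\nu)=\Big(\lambda I+\sum_k\nu_k\Sigma_k\Big)^{-1},\qquad P(\nu)=\det\Big(I+\lambda^{-1}\sum_k\nu_k\Sigma_k\Big).$$

The density of $\mathcal N(m,V)$ is $\varphi(\cdot\,;m,V)$, and $\varphi$ alone is the standard normal density. Given $\kappa_k>0$, set

$$t_k(\sigma)=\operatorname{prox}_{\kappa_k\mathcal L_k}(\sigma),\qquad \ell_k(\sigma)=(\sigma-t_k(\sigma))/\kappa_k .$$

Both maps are nondecreasing and Lipschitz, and together they parametrize the graph of $\partial\mathcal L_k$. Constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $K,r,H$, the losses, and $c_0$ below.

### 3.2 Main results

**Assumption 1.** For some $c_0>0$:

1. $c_0\le p/n\le1/c_0$, $\ \pi_k\ge c_0$, $\ c_0I\preceq\Sigma_k\preceq I/c_0$, and $\|m_k\|\le1/c_0$.
2. Each $\mathcal L_k:\mathbb R\to\mathbb R$ is convex, not affine, and differentiable at $0$ with $\mathcal L_k'(0)<0$.

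The condition at $0$ is classification calibration (Bartlett et al., 2006). The hinge, squared hinge, logistic, square and exponential losses all qualify.

**The typical value.** Consider the following system, in which $R=R(\nu)$:

$$
\begin{gathered}
\vartheta\sim\mathcal N\Big(-R\sum_kA_km_k,\ \tfrac1nR\Big(\sum_kC_k\Sigma_k\Big)R\Big),\qquad \sigma_k\sim\mathcal N(a_k,q_k),\\
a_k=\mathbb E\langle m_k,\vartheta\rangle,\qquad q_k=\mathbb E\,\vartheta^\top\Sigma_k\vartheta,\qquad\kappa_k=\tau(\Sigma_kR),\\
A_k=\pi_k\mathbb E\ell_k(\sigma_k),\qquad C_k=\pi_k\mathbb E\ell_k(\sigma_k)^2,\qquad\nu_k=\pi_k\mathbb E\ell_k'(\sigma_k).
\end{gathered}\tag{1}
$$

We mark its solution with a star and put $h^*=\mathfrak h(a^*,q^*)$. From now on $t_k$ and $\ell_k$ use $\kappa_k^*$, except in Lemma 3.

**Assumption 2.** At the solution of (1), for all $s\in\mathbb R^d$,

$$\mathbb E\Big\|\sum_k(H^\top s)_k\,\varphi(a_k^*;0,q_k^*)\Big(m_k-\frac{a_k^*}{q_k^*}\Sigma_k\vartheta\Big)\Big\|^2\ge c_0|s|^2 .$$

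This says that $\hat h$ responds to $\hat\theta$ at first order. Some such condition is needed, since the gap vanishes identically when $\Sigma_1=\Sigma_{-1}$. We verify it in Section 3.3.

**The exponent.** A *configuration* consists of vectors $g_1,\dots,g_K\in\mathbb R^p$ and pairs $(\sigma_i,j_i)\in\mathbb R\times\{0,1\}$ for $i\le n$. We call $j_i$ a *mark*. Put $\theta=-\lambda^{-1}\sum_kg_k$, and $(t_i,\ell_i)=(t_k(\sigma_i),\ell_k(\sigma_i))$ for $i\in I_k$. Let $T\in\mathbb R^{11K}$ collect

$$
\begin{aligned}
(M_k,N_k,A_k,B_k,C_k,x_k)&=\frac1n\sum_{i\in I_k}(t_i,\ t_i^2,\ \ell_i,\ t_i\ell_i,\ \ell_i^2,\ j_i),\\
(a_k,q_k,b_k,v_k,w_k)&=\big(\langle m_k,\theta\rangle,\ \theta^\top\Sigma_k\theta,\ \langle g_k,\theta\rangle,\ g_k^\top\Sigma_k^{-1}g_k,\ m_k^\top\Sigma_k^{-1}g_k\big).
\end{aligned}
$$

Give configurations the product measure

$$d\mathfrak m=\prod_k\Bigg[\frac{(n/2\pi)^{p/2}}{\sqrt{\det\Sigma_k}}\,dg_k\prod_{i\in I_k}\frac{t_k'(\sigma_i)^{1-j_i}\,\ell_k'(\sigma_i)^{j_i}}{\sqrt{2\pi}}\,d\sigma_i\Bigg],$$

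with counting measure on the marks. Define

$$\mathcal K(\xi)=\frac1n\log\int e^{n\langle\xi,T\rangle}d\mathfrak m,\qquad d\mathbb Q_\xi=e^{n\langle\xi,T\rangle-n\mathcal K(\xi)}d\mathfrak m .$$

Evaluating $\mathcal K$ takes $K$ one-dimensional integrals and one closed-form Gaussian integral.

One member $\mathbb Q_{\xi^*}$ of this family corresponds to (1). Under it, the variables

$$g_k-\nu_k^*\Sigma_k\theta\sim\mathcal N(A_k^*m_k,\ C_k^*\Sigma_k/n),\qquad\sigma_i\sim\mathcal N(a_k^*,q_k^*)$$

are independent, and the marks are conditionally independent Bernoulli$(\kappa_k^*\ell_k'(\sigma_i))$. Equation (11) gives $\xi^*$ explicitly.

Let $\nu(x)$ be the solution near $\nu^*$ of $\nu_k\tau(\Sigma_kR(\nu))=x_k$, and let $D_k=(B_k-a_kA_k)/q_k$. Set

$$
\begin{aligned}
\Delta(x)&=\frac1n\log P(\nu(x))+\sum_kx_k\Big(\log\frac{x_k}{\nu_k(x)}-1\Big),\\
\Phi(T)&=-\frac12\sum_k\Big[\frac pn\log C_k+\pi_k\log q_k+\frac{v_k-2A_kw_k+A_k^2\zeta_k^2-D_k^2q_k}{C_k}+\frac{N_k-2a_kM_k+\pi_ka_k^2}{q_k}\Big].
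\end{aligned}
$$

Treating $T$ as a free variable, define the action

$$\mathcal A_h(\xi,T,\mu)=\mathcal K(\xi)-\langle\xi,T\rangle+\Phi(T)+\Delta(x)+\big\langle\mu,\ (b-B,\ \mathfrak h(a,q)-h)\big\rangle .\tag{2}$$

It has $23K+d$ scalar arguments, whatever $n$ and $p$ are.

**The prefactor.** Take $\nu=\nu(x)$, $R=R(\nu)$ and $\kappa_k=x_k/\nu_k$. Let $o_i=(1,\ t_i-a_k,\ \ell_i)^\top$ for $i\in I_k$. Let $\mathsf M\in\mathbb R^{p\times3K}$ have the blocks

$$\mathsf M_k=\big[\,m_k,\ \ \Sigma_k\theta/q_k,\ \ (g_k-A_km_k-D_k\Sigma_k\theta)/C_k\,\big].$$

Define

$$
\begin{gathered}
\mathsf G=\mathsf M^\top R\,\mathsf M-\bigoplus_k\operatorname{diag}\Big(0,0,\frac{\kappa_k}{C_k}\Big),\qquad
\Omega=\bigoplus_k\Big[\frac1{n\kappa_k}\sum_{i\in I_k}j_io_io_i^\top-\operatorname{diag}(0,\nu_kq_k,0)\Big],\\
\mathsf V_{kl}=x_k\mathbf 1_{k=l}-\nu_k\nu_l\,\tau(\Sigma_kR\Sigma_lR),\qquad
\psi=\Big(\frac{\prod_kC_kq_kx_k}{\det\mathsf V}\Big)^{1/2}\det(I+\mathsf G\Omega).
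\end{gathered}\tag{3}
$$

The number $\bar\psi(\xi)$ is obtained from $\psi$ by fixing the coordinates of $T$ at $\nabla\mathcal K(\xi)$ and then replacing $\mathsf G$ and $\Omega$ by their $\mathbb Q_\xi$-means.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) System (1) has exactly one solution with $C_k>0$ and $\nu_k\ge0$. For every $\varepsilon>0$ there is $c>0$ such that, for $n\ge1/c$,*

$$\mathbb P\Big\{\max_k\big|\mathrm{POE}_k-Q\big(a_k^*/\sqrt{q_k^*}\big)\big|>\varepsilon\Big\}\le e^{-cn}.$$

*(b) If Assumption 2 also holds, there are constants $\varepsilon_1,c_1>0$ such that the following is true for all large $n$. The action $\mathcal A_{h^*}$ has a nondegenerate stationary point with $\xi=\xi^*$. It extends to a smooth branch of stationary points of $\mathcal A_h$ for $|h-h^*|\le\varepsilon_1$. Along this branch put*

$$\Gamma(h)=-\mathcal A_h,\qquad\Psi(h)=\bar\psi(\xi)\,|\det\nabla^2\mathcal A_h|^{-1/2}.$$

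*Then $\Gamma(h^*)=0$, $\nabla\Gamma(h^*)=0$, $\nabla^2\Gamma\asymp I$, $\Gamma\le c_1/2$ and $\Psi\asymp1$. Uniformly over Borel sets $E\subseteq\{|h-h^*|\le\varepsilon_1\}$,*

$$\boxed{\ \mathbb P\{\hat h\in E\}=\Big(1+O\Big(\frac1n\Big)\Big)\int_E\Big(\frac n{2\pi}\Big)^{d/2}\Psi(h)\,e^{-n\Gamma(h)}\,dh+O(e^{-c_1n}).\ }\tag{4}$$

Because $\Gamma\le c_1/2$, the last term is absorbed into the relative error whenever $E$ has volume at least $e^{-c_1n/4}$. If the spectra converge as in Kaushik et al. (2024), then $h^*$ converges as well (see the remark after Lemma 3). Under Assumption 1, part (a) therefore gives their convergence statement almost surely and with no uniqueness hypothesis.

**A note on the proof technique.** Gaussian comparison inequalities lose constant factors, so we work with an exact Kac–Rice formula. Expanding its Jacobian over subsets of samples introduces the marks and removes any need for second derivatives of the loss. We compute each term to relative order $1/n$, which leaves a Laplace integral over finitely many statistics. Nondegeneracy of this integral follows from the fact that the total probability is at most one. The proof is in Appendix A.

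### 3.3 Insights on spectral imbalance

For $d=1$, put $z=z(h)=\operatorname{sign}(h-h^*)\sqrt{2\Gamma(h)}$, and define $G$ by $G(z(h))=\Psi(h)/z'(h)$.

**Corollary 2.** *Under Assumptions 1 and 2 with $d=1$, there is a constant $\varepsilon_2>0$ such that, uniformly for $|h-h^*|\le\varepsilon_2$,*

$$\mathbb P\{\hat h\ge h\}=\Big[Q(\sqrt n\,z)+\varphi(\sqrt n\,z)\,\frac{G(z)-G(0)}{\sqrt n\,z}\Big]\Big(1+O\Big(\frac1n\Big)\Big),\tag{5}$$

*where the quotient is defined by continuity at $z=0$. In particular,*

$$\frac{\mathbb P\{\hat h\ge h\}}{Q(\sqrt n\,z)}=1+O\big(n^{-1/2}+|h-h^*|\big),$$

*and for $h>h^*$,*

$$\mathbb P\{\hat h\ge h\}=\frac{\Psi(h)\,e^{-n\Gamma(h)}}{\sqrt{2\pi n}\ \Gamma'(h)}\Big(1+O\Big(\frac1{n(h-h^*)^2}\Big)\Big).$$

Applying this with $H=\pm(1,-1)$ and adding the two tails gives the tail of the class gap.

We now check Assumption 2, allowing $c_0$ to decrease. Lemma 3 gives $\operatorname{Cov}\vartheta\succeq cI/n$. So the left side of the assumption is at least a constant times

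$$\frac1p\Big\|\sum_ks_k'\,a_k^*\,\Sigma_k\Big\|_F^2,\qquad s_k'=(H^\top s)_k\,\varphi(a_k^*;0,q_k^*)/q_k^* .\tag{6}$$

**(A) One class, and eigenvalue scaling.** For a single class and $s=1$, (6) is of order $(a_k^*)^2$. The square root of the left side is also $\gtrsim\|m_k\|-O(|a_k^*|)$. Hence Assumption 2 holds whenever $\|m_k\|\gtrsim1$. When $\Sigma_1$ is a multiple of $\Sigma_{-1}$, each class error is a function of the other, so this case also determines the law of the gap.

**(B) Different decay rates.** Take $m_k=\theta^*$ with $\|\theta^*\|\gtrsim1$, and a nonincreasing loss. Then $A_k^*\le-c$, so $a_k^*=-\big(\sum_lA_l^*\big)\theta^{*\top}R\theta^*\gtrsim1$. By (6), Assumption 2 holds for the pair of errors, and for the signed gap, as soon as

$$\min_s\|\Sigma_1-s\Sigma_{-1}\|_F^2\gtrsim p .$$

This includes the bi-level decay model of Kaushik et al.

**(C) Misalignment.** The same condition covers their model with swapped eigenvalues. It also covers equal spectra in different eigenbases, provided the two matrices stay separated in this sense.

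## 4. Related work

**Typical errors in mixtures.** Loureiro et al. (2021) and Akhtiamov et al. (2024) characterize limiting errors for general class covariances, and (1) is a finite-$n$ system of the kind they obtain. Yaakoubi et al. (2026) study non-Gaussian data. We claim no novelty for the form of (1). Our uniqueness argument uses the Hilbert-space view of such systems found in Bellec and Koriyama (2023).

**Fluctuations and rare events.** Louart (2026) proves a central limit theorem for linear functionals of smooth M-estimators, with Wasserstein error $O(n^{-1/4}\log^7n)$. For linear regression, Bartolucci et al. (2026) and Zhu and Lu (2026) study large deviations on the logarithmic scale.

The closest method is that of Asgari, Montanari and Saeed (2025), which builds on Maillard et al. (2020). They apply Kac–Rice jointly to parameters and margins, an idea we use. They treat smooth multi-index models, and obtain upper bounds up to factors $e^{o(n)}$ without matching lower bounds. To our knowledge, no earlier result gives the law of the test error with vanishing relative error for general convex losses when $p\asymp n$.

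**Saddlepoint methods.** The classical counterparts of (4) and Corollary 2 are due to Daniels (1954), Bahadur and Ranga Rao (1960), and Lugannani and Rice (1980). Skovgaard (1990) and Almudevar et al. (2000) treat densities of M-estimators in fixed dimension. Tang and Reid (2021) let the dimension grow, but more slowly than $n$.

Lemma 6 is a constrained form of the Laplace method of Bolthausen (1986), combined with Malliavin's integration by parts. The multilinearity in Lemma 5 is the one behind the mixed characteristic polynomials of Marcus et al. (2015). Our use of restricted singular values for stability follows Miolane and Montanari (2021).

## 5. Discussion

Theorem 1 replaces the limit of the per-class errors by their law, accurate to a factor $1+O(1/n)$. It has three limitations.

- The spectral bounds and the conditions on the loss in Assumption 1 are not among the stated hypotheses of Kaushik et al., although all of their Gaussian examples satisfy them.
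- Formula (4) holds on a fixed neighborhood of $h^*$ whose radius we do not compute. Farther away, several stationary points may compete.
- The proof uses Gaussian data and a ridge penalty throughout.

## References

- Akhtiamov, Bosch, Ghane, Varma, Hassibi (2024). A novel Gaussian min-max theorem and its applications. arXiv:2402.07356.
- Almudevar, Field, Robinson (2000). The density of multivariate M-estimates. *Ann. Statist.* 28.
- Asgari, Montanari, Saeed (2025). Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953.
- Bahadur, Ranga Rao (1960). On deviations of the sample mean. *Ann. Math. Statist.* 31.
- Bartlett, Jordan, McAuliffe (2006). Convexity, classification, and risk bounds. *JASA* 101.
- Bartolucci, Caccioli, Caravelli, Vivo (2026). Large deviations for linear regressions. arXiv:2609.03111.
- Bellec, Koriyama (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. Preprint.
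- Bolthausen (1986). Laplace approximations for sums of independent random vectors. *Probab. Theory Related Fields* 72.
- Daniels (1954). Saddlepoint approximations in statistics. *Ann. Math. Statist.* 25.
- Kaushik, Liu, Lin, Khera, Jin, Ma, Muthukumar, Dyer (2024). Balanced data, imbalanced spectra: Unveiling class disparities with spectral imbalance. *ICML*. arXiv:2402.11742.
- Louart (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.
- Loureiro, Sicuro, Gerbelot, Pacco, Krzakala, Zdeborová (2021). Learning Gaussian mixtures with generalised linear models. arXiv:2106.03791.
- Lugannani, Rice (1980). Saddle point approximation for the distribution of the sum of independent random variables. *Adv. Appl. Probab.* 12.
- Maillard, Ben Arous, Biroli (2020). Landscape complexity for the empirical risk of generalized linear models. *MSML*.
- Marcus, Spielman, Srivastava (2015). Interlacing families II. *Ann. of Math.* 182.
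- Miolane, Montanari (2021). The distribution of the Lasso. *Ann. Statist.* 49.
- Skovgaard (1990). On the density of minimum contrast estimators. *Ann. Statist.* 18.
- Tang, Reid (2021). Laplace and saddlepoint approximations in high dimensions. Preprint.
- Yaakoubi, Louart, Tiomoko, Liao (2026). Characterization of Gaussian universality breakdown in high-dimensional empirical risk minimization. arXiv:2604.03146.
- Zhu, Lu (2026). High-dimensional interpolators can be fragile: Heavy tails and high-dimensional large deviations. arXiv:2607.09547.

# Appendix

## A. Proofs for the Gaussian mixture model

**Proof outline.** Lemma 3 solves (1). Lemma 4 gives the exact law of the solution of the ERM problem, and Lemma 5 evaluates the determinant in that law. Lemma 6 is the Laplace method we need. Section A.5 combines them. Throughout, $n$ is large, $U$ has rows $u_i$, and $U_k$ and $U_S$ are its submatrices with rows in $I_k$ and $S$.

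### A.1 The scalar system

**Lemma 3.** *System (1) has a unique solution with $C_k>0$ and $\nu_k\ge0$. It satisfies $|a_k^*|,|A_k^*|\lesssim1$ and $q_k^*,\kappa_k^*,C_k^*,\nu_k^*\asymp1$.*

*Proof.* **Bounds.** Write (1) as $X=\mathfrak F(X)$ with $X=(A,C,\nu)$. Consider any solution of

$$X=s\mathfrak F(X)+(1-s)(0,\mathbf 1,0),\qquad s\in[0,1],$$

and put $\rho=\mathbb E\|\vartheta\|^2$. The first two lines of (1) give

$$q_k\asymp\rho,\qquad|a_k|\lesssim\sqrt\rho,\qquad\kappa_k\asymp(1+|\nu|)^{-1},\qquad\rho\gtrsim\kappa_k^2\sum_lC_l .$$

With $\beta_k=\sqrt{C_k}$ and independent standard Gaussian vectors $Z_k$, we realize $\vartheta$ through

$$\lambda\vartheta+\sum_k\big(\nu_k\Sigma_k\vartheta+A_km_k+\beta_k\Sigma_k^{1/2}Z_k/\sqrt n\big)=0 .\tag{7}$$

Then $\mathbb E\langle\Sigma_k^{1/2}Z_k/\sqrt n,\vartheta\rangle=-\kappa_k\beta_k$. Pairing (7) with $\vartheta$ and using Stein's identity gives

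$$\lambda\rho=-s\sum_k\pi_k\mathbb E[t_k\ell_k]+(1-s)\sum_k\kappa_k .$$

Now $t_k\ell_k\ge t_k\mathcal L_k'(0)$ and $|t_k(\sigma)|\le|\sigma|+\kappa_k|\mathcal L_k'(0)|$. Hence $\rho\lesssim1+\sqrt\rho$, so $\rho\lesssim1$.

Suppose $\kappa\to0$ along a sequence of models and solutions. Then $\sum_k\kappa_k\nu_k=p/n-\lambda\tau(R)\gtrsim1$. On the other hand, for a standard normal $Z$,

$$\kappa_k\nu_k\le\mathbb E\Big[\frac{\kappa_k}{\sqrt{q_k}}\big(\ell_k(a_k+\sqrt{q_k}Z)-\ell_k(a_k)\big)Z\Big],$$

and the integrand lies in $[0,Z^2]$. Along a subsequence, one of two cases holds.

- If $\rho\gtrsim1$, the integrand tends to zero because $|\ell_k(\sigma)|\le\max|\partial\mathcal L_k(\sigma)|$.
- If $\rho\to0$, both values of $\ell_k$ tend to $\mathcal L_k'(0)\ne0$. Fatou's lemma gives $C_k\gtrsim1$, so $\kappa_k/\sqrt{q_k}\lesssim1$. The integrand again tends to zero.

Dominated convergence gives a contradiction. Thus $\kappa_k\asymp1$, and $\nu,A,C$ are bounded.

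If $\rho\to0$ then $C\to0$, which is impossible because $\ell_k(0)\ne0$ for every $\kappa_k>0$. So $(a_k,q_k,\kappa_k)$ stays in a compact subset of $\mathbb R\times(0,\infty)^2$. On that set $\mathbb E\ell_k^2$ and $\mathbb E\ell_k'$ are continuous and positive, since $\mathcal L_k$ is not affine. Hence $C_k\gtrsim1$, and $\nu_k\gtrsim1$ when $s=1$.

**Existence.** The map $\mathfrak F$ is continuous where all $C_k>0$, and takes values in the convex set $\mathbb R^K\times[0,\infty)^{2K}$. For a large constant $\Lambda$, no solution of the homotopy lies on the relative boundary of $\{|A|,|\nu|<\Lambda,\ \Lambda^{-1}<C_k<\Lambda\}$. The Leray–Schauder alternative gives a fixed point.

**Uniqueness.** Couple two solutions through the same Gaussians. Mark the second with a tilde and write $[f]=f-\tilde f$. Put

$$E_k=[A_k][a_k]+[\sqrt{q_k}][\nu_k\sqrt{q_k}]-[\beta_k][\kappa_k\beta_k].$$

Subtract the two copies of (7), pair with $[\vartheta]$, and use $\mathbb E\,\vartheta^\top\Sigma_k\tilde\vartheta\le\sqrt{q_k\tilde q_k}$. This gives

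$$\lambda\mathbb E\|[\vartheta]\|^2+\sum_kE_k\le0 .$$

Monotonicity of $\partial\mathcal L_k$ gives

$$0\le\pi_k\mathbb E\big([\ell_k][t_k]\big)=E_k-(\kappa_k+\tilde\kappa_k)\big(\beta_k\tilde\beta_k-\pi_k\mathbb E\ell_k\tilde\ell_k\big).$$

The last bracket is nonnegative by Cauchy–Schwarz. So it vanishes, and $\vartheta=\tilde\vartheta$.

It follows that $a_k$, $q_k$ and $\kappa_k\beta_k$ agree, and that $\pi_k\mathbb E\big([\kappa_k\ell_k]^2\big)=[\kappa_k\beta_k]^2=0$. The two proximal maps therefore coincide. Their only zeros are $\kappa_k\mathcal L_k'(0)$ and $\tilde\kappa_k\mathcal L_k'(0)$, so $\kappa=\tilde\kappa$. The last line of (1) finishes the proof. ∎

*Remark.* The uniqueness argument uses only inner products. It therefore applies to the limit of (1) in which coordinate averages become expectations under the limiting law $\Pi$ of Kaushik et al. Under their convergence assumption, every limit point of the starred quantities solves that system, so they converge.

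**Statistics.** We call a function of a configuration a *statistic* if it has one of two forms:

- $n^{-1}\sum_{i\in I_k}f(\sigma_i,j_i)$ with $|f|\lesssim1+\sigma^2$;
- a polynomial of degree at most two in $g$, with coefficients bounded in Euclidean and operator norm.

The linear map $g\mapsto(g_k-\nu_k^*\Sigma_k\theta)_k$ is bounded, has a bounded inverse, and has determinant $P(\nu^*)$. So for $\xi$ within a small fixed distance of $\xi^*$, the vector $g$ is Gaussian under $\mathbb Q_\xi$, with bounded mean and covariance $\asymp I/n$. The pairs $(\sigma_i,j_i)$ are independent of each other and of $g$, and $\sigma_i^2$ is uniformly subexponential. Thus, for any vector $X$ of boundedly many statistics,

$$\zeta\mapsto n^{-1}\log\mathbb E_\xi e^{n\langle\zeta,X\rangle}\ \text{ is analytic and bounded on a complex ball of fixed radius.}\tag{8}$$

In particular, a deviation of $X$ by a small $\varepsilon$ has probability $O(e^{-c\varepsilon^2n})$.

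Under $\mathbb Q_{\xi^*}$, the vector $\theta$ has the law of $\vartheta$. The mean $T^*$ of $T$ therefore has the coordinates $a^*,q^*,A^*,C^*$, together with

$$x_k^*=\kappa_k^*\nu_k^*,\qquad b_k^*=B_k^*=a_k^*A_k^*+\nu_k^*q_k^*-\kappa_k^*C_k^* .$$

### A.2 An exact formula

Choose $\hat\ell_i\in\partial\mathcal L_k(\langle u_i,\hat\theta\rangle)$ with $\lambda\hat\theta+U^\top\hat\ell/n=0$. Put

$$\hat g_k=U_k^\top\hat\ell_{I_k}/n,\qquad\hat\sigma_i=\langle u_i,\hat\theta\rangle+\kappa_k^*\hat\ell_i .$$

For a configuration, let $S=\{i:j_i=1\}$ and $\Sigma_k^\theta=\Sigma_k-\Sigma_k\theta\theta^\top\Sigma_k/q_k$. Let $\bar U_k$ have rows $\bar u_i=\mathsf M_ko_i$. Let the matrices $W_k$ be independent, with independent $\mathcal N(0,\Sigma_k^\theta)$ rows, and let $\mathsf P_k$ project onto $\ell_{I_k}^\perp$. Define

$$\tilde U_k=\bar U_k+\mathsf P_kW_k,\qquad\mathcal D=\mathbb E\det\big(\tilde U_S\tilde U_S^\top/(n\lambda)\big).$$

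**Lemma 4.** *The pair $(\hat g,\hat\sigma)$ is almost surely unique. On $\{\theta\ne0,\ \min_kC_k>0\}$, its law is the $(g,\sigma)$-marginal of*

$$(2\pi/n)^{K/2}\prod_k(C_kq_k)^{1/2}\ e^{n\Phi(T)}\ \mathcal D\ \delta(b-B)\,d\mathfrak m .\tag{9}$$

Here and below, a delta function denotes the coarea measure in $g$ for fixed $\sigma$. It is well defined because $g\mapsto b$ is a submersion where $\theta\ne0$. Indeed, the substitution $g_k\mapsto g_k+s_k\theta$ sends

$$b_k\ \mapsto\ (b_k+s_k\|\theta\|^2)\Big(1-\sum_ls_l/\lambda\Big),\tag{10}$$

and this has Jacobian $2\|\theta\|^{2K}$ in $s$ at $s=0$.

*Proof.* Consider the Lipschitz map

$$\mathbb F_U(g,\sigma)=\big((g_k-U_k^\top\ell_{I_k}/n)_k,\ \ t-U\theta\big).$$

The equation $\mathbb F_U=(z,z')$ is the optimality condition of the ERM problem with margins shifted by $z'$ and the term $\langle\sum_kz_k,\theta\rangle$ added. It is solvable, and it determines $\theta$.

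Suppose no $z_i'$ is a kink of the corresponding loss, as is the case for $z'=0$. There are countably many kinks, and $p+1$ Gaussian equations in $p$ unknowns with a fixed nonzero right side are almost surely inconsistent. So at most $p$ margins lie at kinks. Their rows are linearly independent, which determines $\ell$. By local boundedness and closedness of $\partial\mathcal L_k$, the solutions tend to $(\hat g,\hat\sigma)$ as $(z,z')\to0$.

A Schur complement shows that the Jacobian of $\mathbb F_U$ is

$$\det\Big(\operatorname{diag}(t')+\frac{UU^\top}{n\lambda}\operatorname{diag}(\ell')\Big)=\sum_S\prod_{i\in S}\ell_i'\prod_{i\notin S}t_i'\ \det\frac{U_SU_S^\top}{n\lambda}.$$

Fix $(g,\sigma)$. By Gaussian regression, $(\gamma,\omega)=(U_k^\top\ell_{I_k}/n,\ U_k\theta)$ has law

$$\frac{\varphi(\gamma;A_km_k,C_k\Sigma_k/n)\prod_{i\in I_k}\varphi(\omega_i;a_k,q_k)}{\varphi(\langle\theta,\gamma\rangle;\ a_kA_k,\ C_kq_k/n)}\ \delta\big(\langle\theta,\gamma\rangle-\langle\ell_{I_k},\omega\rangle/n\big).$$

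Given $(\gamma,\omega)=(g_k,t_{I_k})$, the matrix $U_k$ has the law of $\tilde U_k$.

Now draw $(z,z')$ from a mollifier, independently of $U$. Let $f(g,\sigma)$ be continuous, with compact support in the stated open set. By the area formula, the expectation of $f$ at the perturbed solution is the mollifier average of an integral over $(g,\sigma)$. Its integrand is $f$, times the displayed densities at $(g_k-z_k,\ t_{I_k}-z'_{I_k})$, times the conditional mean of the Jacobian.

For fixed $\sigma$, the constraint is a submersion in $g$ and the other factors are continuous in $(g,z,z')$. So the $g$-integral is continuous at $(z,z')=0$, and it is bounded uniformly in $\sigma$. Shrinking the mollifier and writing out the Gaussian densities gives (9). ∎

We enlarge the probability space so that the data carry marks with joint law (9).

### A.3 The determinant

Call a configuration *bounded* if $\|g\|\lesssim1$, $\|\sigma\|^2\lesssim n$ and $C_k,q_k\gtrsim1$. Put $\alpha=nx$.

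**Lemma 5.** *Statements (i) and (ii) hold for bounded configurations with $b=B$.*

*(i) For $x$ in a fixed neighborhood of $x^*$, $\ \prod_k(C_kq_k)^{1/2}\,\mathcal D=e^{n\Delta(x)}\big(\psi+O(1/n)\big)$.*

*(ii) For every choice of marks, $\ \mathcal D\le n^{O(1)}P(\nu^*)\prod_k(\kappa_k^*)^{\alpha_k}e^{-n\kappa_k^*\nu_k^*}$.*

*(iii) Moreover, $\bar\psi(\xi^*)\gtrsim1$.*

*Proof.* **Making the rows independent.** Write $W_k=\mathsf P_kW_k+\ell_{I_k}\eta_k^\top$. Here $\eta_k\sim\mathcal N(0,\Sigma_k^\theta/(nC_k))$ is independent of $\mathsf P_kW_k$. If $\eta_k'$ is an independent copy, every nonconstant monomial in $\eta_k+\mathrm i\eta_k'$ has mean zero. In the expectation of a polynomial we may therefore replace $\mathsf P_kW_k$ by $W_k+\mathrm i\ell_{I_k}\eta_k'^\top$.

Let $\mathsf M'$ be $\mathsf M$ with $\mathrm i\eta_k'$ added to the third column of block $k$. Given $\eta'$, the rows are now independent, and

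$$\mathbb E\,u_iu_i^\top=\Sigma_k+\mathsf M'\Omega_i\mathsf M'^\top,\qquad\Omega_i=o_io_i^\top-\operatorname{diag}(0,q_k,0)\ \text{ placed in block }k .$$

The Gram determinant in $\mathcal D$ is the coefficient of $\prod_{i\in S}z_i$ in $\det\big(I+\sum_iz_iu_iu_i^\top/(n\lambda)\big)$. That coefficient is linear in each $u_iu_i^\top$, so each may be replaced by its mean. Define

$$\mathcal P(\nu,X)=\det\Big(I+\lambda^{-1}\Big(\sum_k\nu_k\Sigma_k+\mathsf M'X\mathsf M'^\top\Big)\Big)=P(\nu)\det\big(I+\mathsf M'^\top R(\nu)\mathsf M'X\big).$$

It has degree at most $3K$ in $X$. Write $[\nu^\alpha]$ for coefficient extraction, $\partial_{\Omega_i}$ for the derivative in $X$ along $\Omega_i$, and $\beta_k=|J\cap I_k|$. The chain rule gives

$$\mathcal D=n^{-|\alpha|}\,\mathbb E_{\eta'}\sum_{J\subseteq S,\ |J|\le3K}(\alpha-\beta)!\ [\nu^{\alpha-\beta}]\prod_{i\in J}\partial_{\Omega_i}\mathcal P(\nu,X)\Big|_{X=0}.\tag{$*$}$$

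**Bounds on a torus.** For $\nu>0$, put $\mathsf E_0=\lambda R$ and $\mathsf E_k=\nu_kR^{1/2}\Sigma_kR^{1/2}$. These matrices are positive and sum to $I$. So $\mathsf E(\phi)=\mathsf E_0+\sum_{k\ge1}e^{\mathrm i\phi_k}\mathsf E_k$ is a contraction. By interlacing of singular values,

$$|\mathcal P(\nu e^{\mathrm i\phi},X)|\le P(\nu)\,\|\mathsf E(\phi)\|^{p-3K}\big(1+\|\mathsf M'\|^2\|X\|/\lambda\big)^{3K}.$$

**Proof of (ii).** Apply Cauchy's estimate to each term of $(*)$ at $\nu_k=(\alpha_k-\beta_k)/(n\kappa_k^*)$, taking a limit if this is zero. Concavity of $\log P$ gives

$$\log P(\nu)\le\log P(\nu^*)+n\sum_k\kappa_k^*(\nu_k-\nu_k^*).$$

Stirling's formula then gives (ii), because there are $n^{O(1)}$ terms, $\|\Omega_i\|\lesssim n$, and $\|\mathsf M'\|$ has bounded moments.

**Proof of (i).** For $\nu$ near $\nu^*$, every $\mathsf E_k\succeq cI$. Splitting off these multiples of $I$ gives, on $[-\pi,\pi]^K$,

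$$\|\mathsf E(\phi)\|\le1-(K+1)c+c\Big|1+\sum_ke^{\mathrm i\phi_k}\Big|\le1-c'|\phi|^2 .$$

The Hessian of $-n^{-1}\log\det\mathsf E(\phi)$ at zero is $\mathsf V$, so $\mathsf V\asymp I$. This matrix is also the Jacobian of $\log\nu\mapsto x$. Hence $\nu(x)$ is well defined and smooth near $x^*$.

Use Cauchy's formula on the torus of radii $\nu=\nu(x)$. The integrand decays like $e^{-cn|\phi|^2}$. Its phase is stationary at zero, and the odd terms of its expansion integrate to zero. For bounded $X$ and $\beta$ this yields

$$[\nu^{\alpha-\beta}]\mathcal P=\frac{P(\nu)\,\nu^{\beta-\alpha}}{\sqrt{\det(2\pi n\mathsf V)}}\Big(\det(I+\mathsf M'^\top R\,\mathsf M'X)+O\big((1+\|\mathsf M'\|)^{6K}/n\big)\Big).$$

The same holds coefficientwise in $X$, because the degree is bounded. Also $(\alpha-\beta)!=\alpha!\,\alpha^{-\beta}(1+O(1/n))$.

After these substitutions, the sum over $J$ in $(*)$ is the Taylor expansion of $\det(I+\mathsf M'^\top R\,\mathsf M'X)$ evaluated at

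$$X=\sum_k\sum_{i\in S\cap I_k}\frac{\nu_k}{\alpha_k}\Omega_i=\Omega,$$

except that terms with a repeated index are missing. A determinant is affine along a rank-one direction. So in each term an index contributes at most one factor $|o_i|^2$, however often it repeats. Since $\sum_i|o_i|^2\lesssim n$, the missing terms total $O(1/n)$, and so do the errors above.

Finally, $\mathsf M'^\top R\,\mathsf M'$ has mean $\mathsf G+O(1/n)$ and fluctuations $O(n^{-1/2})$ in every $L^j$. Averaging the determinant over $\eta'$ gives $\det(I+\mathsf G\Omega)+O(1/n)$. Stirling's formula for $\alpha!$ proves (i).

**Proof of (iii).** Put

$$\mathsf A=R^{-1}+\mathsf M\Omega\mathsf M^\top,\qquad\gamma_k=\frac1n\sum_{i\in I_k}j_i\ell_i\bar u_i,\qquad C_k^\circ=\frac1n\sum_{i\in I_k}(1-j_i)\ell_i^2 .$$

Then $\mathsf A\succeq\lambda I+\sum_k\nu_k\Sigma_k^\theta\succeq\lambda I$. Append to $\mathsf M$ the $K$ rows that select the third column of each block. Then $\mathsf G$ is the Gram matrix of the new columns for the form $R\oplus\operatorname{diag}(-\kappa_k/C_k)$. Sylvester's identity and a Schur complement give

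$$\det(I+\mathsf G\Omega)=\frac{\det(R\mathsf A)}{\prod_k\kappa_kC_k}\ \det\Big(\operatorname{diag}(\kappa_kC_k^\circ)+\big(\gamma_k^\top\mathsf A^{-1}\gamma_l\big)_{k,l}\Big).$$

This identity does not use $b=B$. We have $\det(R\mathsf A)\gtrsim1$, since $\mathsf A-R^{-1}$ has rank at most $3K$.

Next, $n^{-1}\sum_{i\in I_k}\ell_i\bar u_i=g_k$, so $\|g_k-\gamma_k\|^2\lesssim C_k^\circ$ by Cauchy–Schwarz. The last matrix therefore dominates a constant times the Gram matrix of $g_1,\dots,g_K$. Under $\mathbb Q_{\xi^*}$ that Gram matrix concentrates around a mean $\succeq cI$, and $\psi$ concentrates around $\bar\psi(\xi^*)$. This proves (iii). ∎

### A.4 A Laplace method with constraints

**Lemma 6.** *Let $X$ be a vector of statistics with $\mathbb Q_\xi$-mean $\bar X$, and put $\mathsf S=n\operatorname{Cov}X$. Let $F$ and $\chi$ be real valued and $\mathbf c$ be $\mathbb R^m$-valued, all smooth with uniformly bounded derivatives of each order. Assume that $F$, $\nabla F$ and $\mathbf c$ vanish at $\bar X$, and put $\mathsf F=\nabla^2F(\bar X)$ and $\mathsf L=\nabla\mathbf c(\bar X)$.*

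*Suppose that, for some $\gamma>0$ and some bounded matrix $\mathsf F_+\succeq0$,*

$$\mathsf F\preceq\mathsf F_+,\qquad\mathsf S^{1/2}\mathsf F_+\mathsf S^{1/2}\preceq(1-\gamma)I,\qquad\mathsf L\mathsf S\mathsf L^\top\succeq\gamma I .$$

*Suppose also that whenever $X\in\operatorname{supp}\chi$, we have $\|g\|\lesssim1$, the gradients $\nabla_g\mathbf c_l$ have Gram matrix $\succeq\gamma I$, and*

$$2F(X)\le|\mathsf F_+^{1/2}(X-\bar X)|^2\le\varepsilon_0^2 .$$

*Here $\varepsilon_0>0$ is small in terms of $\gamma$, $\|\mathsf F_+\|$ and (8). Then, with $\mathsf S_F=\mathsf S(I-\mathsf F\mathsf S)^{-1}$,*

$$\int\chi\,e^{nF}\,\delta(\mathbf c)\,d\mathbb Q_\xi=\Big(\frac n{2\pi}\Big)^{m/2}\Bigg[\frac{\chi(\bar X)}{\sqrt{\det(I-\mathsf F\mathsf S)\det(\mathsf L\mathsf S_F\mathsf L^\top)}}+O\Big(\frac1n\Big)\Bigg].$$

The matrix $\mathsf S$ may be singular, and some statistics may be lattice valued.

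*Proof.* Put $Y=\sqrt n(X-\bar X)$. By (8), for complex $|\zeta|\le c\sqrt n$,

$$\mathcal M(\zeta):=\mathbb Ee^{\langle\zeta,Y\rangle}=\exp\Big(\tfrac12\zeta^\top\mathsf S\zeta+\frac{k_3(\zeta)}{\sqrt n}+\frac{k_4(\zeta)}n+O\Big(\frac{|\zeta|^5}{n^{3/2}}\Big)\Big),$$

where $k_j$ is a form of degree $j$ with bounded coefficients. We study

$$\hat f(u)=\mathbb E\big[\chi\,e^{nF+\mathrm i\sqrt n\langle u,\mathbf c\rangle}\big].$$

**Integrability.** Let $\mathsf F'=(1+\gamma/2)\mathsf F_+$, and let $Z$ be standard Gaussian. When $|\mathsf F_+^{1/2}Y|\le\varepsilon_0\sqrt n$, completing the square gives

$$e^{Y^\top\mathsf F'Y/2}\le2\,\mathbb E_Z\big[e^{\langle\mathsf F'^{1/2}Z,Y\rangle};\ |Z|\le2\varepsilon_0\sqrt n\big].$$

In this range of $Z$ we have $\mathcal M(\mathsf F'^{1/2}Z)\le\exp\big((1-\gamma/2+O(\varepsilon_0))|Z|^2/2\big)$, which has bounded mean. So $e^{Y^\top\mathsf F_+Y/2}$, restricted to that event, is bounded in $L^{1+\gamma/2}$. By Hölder's inequality, its mean stays bounded after multiplication by $e^{|Y|}$, or by a fixed polynomial in any normalized statistics.

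**High frequencies.** Write $g$ as an affine function of a standard Gaussian vector $Z_0$, and take gradients in $Z_0$. Consider finite sums of terms

$$\tilde\chi(\tilde X)\cdot\text{polynomial}(\tilde Y)\cdot e^{nF}.$$

Here $\tilde X$ is a longer vector of statistics, $\tilde Y$ is its normalization, and $\tilde\chi$ is smooth with bounded derivatives and is supported where $\chi$ is. This class is preserved by Gaussian integration by parts along each $\nabla Y_a$, for three reasons:

- $\langle\nabla Y_a,\nabla\tilde Y_b\rangle$ is a statistic;
- $\langle Z_0,\nabla Y_a\rangle-\operatorname{div}\nabla Y_a$ is a normalized statistic;
- $\sqrt n\,\partial_aF$ is a combination of the $Y_b$ with smooth bounded coefficients, because $\nabla F(\bar X)=0$.

Inverting the Gram matrix gives combinations $V_l$ of the $\nabla Y_a$, with coefficients smooth in statistics, such that $\langle V_l,\sqrt n\nabla\mathbf c_{l'}\rangle=\mathbf 1_{l=l'}$ on the support. Integrating by parts $j$ times along $V_l$ gives, for every $j$,

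$$|\hat f(u)|=O_j\big((1+|u|)^{-j}\big).$$

**Low frequencies.** Fix a small $\eta>0$ and let $|u|\le n^\eta$. Restricting to $|Y|\le n^\eta$ costs $O(e^{-n^\eta})$. On that event, Taylor's formula writes the integrand as

$$e^{Y^\top\mathsf FY/2+\mathrm i\langle u,\mathsf LY\rangle}\Big[\chi(\bar X)+\frac{p_1(u,Y)}{\sqrt n}+\frac{p_2(u,Y)}n+O(n^{-3/2+O(\eta)})\Big].$$

The $p_j$ are polynomials with bounded coefficients, and $p_1$ is odd in $(u,Y)$.

The exponential equals $\mathbb E_Ze^{\langle\zeta,Y\rangle}$, where $Z=(Z_1,Z_2)$ is standard Gaussian and

$$\zeta=\mathsf F_+^{1/2}Z_1+\mathrm i(\mathsf F_+-\mathsf F)^{1/2}Z_2+\mathrm i\mathsf L^\top u .$$

Restrict to $|Z|\le n^{2\eta}$, and then drop the restriction on $Y$. The first error is superpolynomially small by Gaussian tails. So is the second, because in this range $\mathcal M(\operatorname{Re}\zeta+v)\lesssim e^{(1-\gamma/2)|Z_1|^2/2}$ for bounded real $v$.

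Now use $\mathbb E[p(Y)e^{\langle\zeta,Y\rangle}]=p(\partial_\zeta)\mathcal M(\zeta)$ and insert the expansion of $\mathcal M$. Cauchy's estimate controls the derivatives of its remainder. The same Gaussian bound lets us integrate that remainder and restore the full range of $Z$. Carrying out the Gaussian integrals gives

$$\hat f(u)=\frac{e^{-u^\top\mathsf L\mathsf S_F\mathsf L^\top u/2}}{\sqrt{\det(I-\mathsf F\mathsf S)}}\Big[\chi(\bar X)+\frac{r_1(u)}{\sqrt n}+\frac{r_2(u)}n\Big]+O(n^{-3/2+O(\eta)}).$$

The $r_j$ are polynomials with bounded coefficients, and $r_1$ is odd.

**Inversion.** The coarea integral is continuous in the level of $\mathbf c$, so at level zero it equals $n^{m/2}(2\pi)^{-m}\int\hat f$. We have $\mathsf S_F\succeq c\,\mathsf S$, and the term $r_1$ integrates to zero. Taking $\eta$ small and then $j$ large proves the lemma. ∎

### A.5 Proof of Theorem 1

**Step 1: the typical point is stationary.** Dropping the index $k$ on the right, define

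$$
\begin{aligned}
\mathfrak l_k(A',C',a',q';T)=-\frac12\Big[&\frac pn\log C'+\frac{v-2A'w+A'^2\zeta^2-2\nu^*(b-aA')+\nu^{*2}q}{C'}\\
&+\pi\log q'+\frac{N-2a'M+\pi a'^2+2\kappa^*(B-a'A)+\kappa^{*2}C}{q'}\Big].
\end{aligned}
$$

This is affine in $T$. Up to a constant, $n\mathfrak l_k$ is the log-likelihood of the model

$$g_k-\nu_k^*\Sigma_k\theta\sim\mathcal N(A'm_k,C'\Sigma_k/n),\qquad\sigma_i\sim\mathcal N(a',q').$$

Write $\mathfrak l_k^*(T)$ for its value at the starred parameters. Then $\xi^*$ is read off from

$$\langle\xi^*,T\rangle-\mathcal K(\xi^*)=\frac1n\log P(\nu^*)+\sum_k\big(\mathfrak l_k^*(T)+x_k\log\kappa_k^*\big).\tag{11}$$

Let $F_*(T)=\mathcal K(\xi^*)-\langle\xi^*,T\rangle+\Phi(T)+\Delta(x)$. On the subspace $b=B$, completing a square gives

$$
\begin{aligned}
F_*(T)={}&\sum_k\big[\mathfrak l_k(A_k,C_k,a_k,q_k;T)-\mathfrak l_k^*(T)\big]+\sum_k\frac{q_k}{2C_k}\Big(D_k-\nu_k^*+\frac{\kappa_k^*C_k}{q_k}\Big)^2\\
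&+\Big[\Delta(x)-\frac1n\log P(\nu^*)+\sum_k(\kappa_k^*\nu_k^*-x_k\log\kappa_k^*)\Big].
\end{aligned}\tag{12}
$$

Each of the three parts vanishes at $T^*$ together with its gradient:

- the first, because the score at the true parameter has mean zero;
- the second, by the formula for $B^*$;
- the third, because $\nu(x^*)=\nu^*$ and $\partial_k\Delta=\log(x_k/\nu_k)$.

So $\nabla F_*(T^*)$ is normal to $\{b=B\}$. Hence $(\xi^*,T^*,\mu^*)$ is stationary for $\mathcal A_{h^*}$, with value zero, for some bounded $\mu^*$ whose last $d$ coordinates vanish. We add the corresponding linear function of $b-B$ to $F_*$, so that $\nabla F_*(T^*)=0$.

**Step 2: cutoffs and constraints.** Let $T^+$ consist of $T$ and all inner products among the vectors $m_k$ and $\Sigma_k\theta$. Let $\chi(T^+)\in[0,1]$ be a smooth cutoff. It equals one within $\varrho/2$ of the $\mathbb Q_{\xi^*}$-mean of $T^+$, and zero beyond $\varrho$, where $\varrho$ is small.

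We check the Gram condition of Lemma 6 on its support. The $g_l$-gradient of $\langle z,b\rangle+\langle s,\mathfrak h\rangle$ is

$$z_l\theta-\lambda^{-1}\Big(\sum_kz_kg_k+\nabla_\theta\langle s,\mathfrak h\rangle\Big).$$

Suppose these vectors all have norm at most $\eta$. Taking differences gives $|z_l-z_1|\lesssim\eta$. It follows that

$$\big\|2z_1\theta-\lambda^{-1}\nabla_\theta\langle s,\mathfrak h\rangle\big\|\lesssim\eta .$$

The two terms are orthogonal, because the errors are invariant under rescaling of $\theta$. So $|z|\lesssim\eta$ and $\|\nabla_\theta\langle s,\mathfrak h\rangle\|\lesssim\eta$. For small $\varrho$, Assumption 2 then gives $|s|\lesssim\eta$.

This proves the Gram condition for $\mathbf c=(b-B,\mathfrak h-h)$. For $\mathbf c=b-B$ alone, it does not need Assumption 2. The bound $\mathsf L\mathsf S\mathsf L^\top\gtrsim I$ follows, since $n\operatorname{Var}f\gtrsim\mathbb E\|\nabla_gf\|^2$ for polynomials $f$ of degree at most two in $g$.

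Next we handle the amplitude in Lemma 5(i). For $\xi$ close to $\xi^*$, expand $R(\nu(x))$ to first order around the $\mathbb Q_\xi$-mean of $x$. On the support of $\chi$, this writes $\psi+O(1/n)$ as a smooth function of finitely many statistics, plus

$$O\big(1/n+|T-\nabla\mathcal K(\xi)|^2\big).$$

At the mean of those statistics, the smooth function equals $\bar\psi(\xi)$. We apply Lemma 6 separately to it and to the error bound, each multiplied by $\chi$, extending $\mathsf F_+$ by zero. Thus **Lemma 6 holds for the true amplitude in (9), with leading coefficient $\bar\psi(\xi)$.**

**Step 3: curvature.** Let $\mathsf S=\nabla^2\mathcal K(\xi^*)$ and $\mathsf L_0=\nabla(b-B)$. For $s\ge0$, let $\mathsf X_s$ be the restriction of the quadratic form

$$I-\mathsf S^{1/2}\big(\nabla^2F_*(T^*)-sI\big)\mathsf S^{1/2}$$

to $\ker(\mathsf L_0\mathsf S^{1/2})$.

Suppose first that $\mathsf X_s\succeq\gamma I$ for some $\gamma\in(0,1)$. For a large constant $\Lambda$, the Hessian $\mathsf F$ at $T^*$ of

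$$F=F_*-\tfrac s2|T-T^*|^2-\tfrac\Lambda2|b-B|^2$$

satisfies $\mathsf S^{1/2}\mathsf F\mathsf S^{1/2}\preceq(1-\gamma/2)I$ on the whole space. For small $\eta$, the matrix $\mathsf F_+=(1-\gamma/8)(\mathsf S+\eta I)^{-1}$ then satisfies

$$\mathsf F+cI\preceq\mathsf F_+,\qquad\mathsf S^{1/2}\mathsf F_+\mathsf S^{1/2}\preceq(1-\gamma/8)I .\tag{13}$$

So Lemma 6 applies with $\mathbf c=b-B$ and $\varrho$ small. The product of its two determinants equals $\det(\mathsf L_0\mathsf S\mathsf L_0^\top)\det\mathsf X_s$, by a Schur complement. Taking the expectation under the law (9) of the data, we obtain

$$1\ge\mathbb E\big[\chi\,e^{-ns|T-T^*|^2/2}\big]=\frac{\bar\psi(\xi^*)}{\sqrt{\det(\mathsf L_0\mathsf S\mathsf L_0^\top)\det\mathsf X_s}}+o(1).\tag{14}$$

We claim that $\mathsf X_0\gtrsim I$. Otherwise, take a sequence of models with $n\to\infty$ along which these bounded matrices converge and the limit of $\mathsf X_0$ is not positive definite. In the limit, $\mathsf X_s$ is increasing in $s$ and is positive definite for large $s$. So there is $s_0\ge0$ with $\det\mathsf X_{s_0}=0$ and $\mathsf X_s\succ0$ for all $s>s_0$.

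For each $s>s_0$, (14) and Lemma 5(iii) bound the limiting $\det\mathsf X_s$ below by a constant independent of $s$. Letting $s\downarrow s_0$ gives a contradiction. Hence (13) holds uniformly with $s=0$.

**Step 4: localization.** We prove that for every small $\varrho$ there is $c_1>0$ with

$$\mathbb E[1-\chi]\le e^{-c_1n}.\tag{15}$$

*A good set of data.* Since $\sum_k\kappa_k^*\nu_k^*=p/n-\lambda\tau(R(\nu^*))$, we can fix $\gamma>0$ with

$$n\sum_k\kappa_k^*\nu_k^*\le(1-4\gamma)p .$$

Let $\mathcal G$ be the event that $\|U\|\le\Lambda_0\sqrt n$ and that $\|U^\top v\|\ge\sqrt n\|v\|/\Lambda_1$ for every $v$ with at most $(1-\gamma)p$ nonzero entries.

For a fixed unit vector $v$, the Gaussian vector $U^\top v$ has covariance $\succeq c_0I$. Hence $\mathbb P\{\|U^\top v\|\le2\sqrt n/\Lambda_1\}\le(O(1)/\Lambda_1)^p$. The sparse unit vectors have a $(\Lambda_0\Lambda_1)^{-1}$-net of size at most $2^n(3\Lambda_0\Lambda_1)^{(1-\gamma)p}$. Choosing $\Lambda_0$ and then $\Lambda_1$ large gives $\mathbb P(\mathcal G^c)\le e^{-n}$.

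On $\mathcal G$, strong convexity gives $\|\hat\theta\|\lesssim1$, so the margins satisfy $\|t\|\lesssim\sqrt n$. Outside the $\lfloor(1-\gamma)p\rfloor$ largest margins, $t_i$ and hence $\hat\ell_i$ are bounded. The sparse lower bound and $U^\top\hat\ell=-n\lambda\hat\theta$ then give $\|\hat\ell\|\lesssim\sqrt n$. In particular $\|\hat g\|\lesssim1$ and $\|\hat\sigma\|\lesssim\sqrt n$.

*Comparison with $\mathbb Q_{\xi^*}$.* Let $\mathcal B_\varepsilon$ be the set of configurations that obey these last two bounds, with large fixed constants, and have $(a,q,A,B,C)$ within $\varepsilon$ of its starred value. On $\mathcal B_\varepsilon$ the first line of (12) is $O(\varepsilon)$. By Lemma 5(ii), the measure (9) is therefore at most

$$n^{O(1)}e^{O(\varepsilon)n}\,\delta(b-B)\,d\mathbb Q_{\xi^*}.$$

To remove the delta function, make the substitution (10) and average over $|s_k|\le1/n$. The substitution changes Lebesgue measure and the Gaussian density by bounded factors. The $s$-integral of the delta function is bounded, by the Jacobian computed after (10). So for every set $\mathcal E$ of configurations,

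$$\mathbb P(\mathcal B_\varepsilon\cap\mathcal E)\le n^{O(1)}e^{O(\varepsilon)n}\,\mathbb Q_{\xi^*}(\mathcal E^+),\tag{16}$$

where $\mathcal E^+$ is the $O(1/n)$-enlargement of $\mathcal E$ in $g$.

*Few margins lie near kinks.* Define the closed sets

$$\mathcal Z_k=\{t:\operatorname{diam}\partial\mathcal L_k([t-\rho,t+\rho])\ge\varepsilon\}.$$

As $\rho\downarrow0$, they decrease to sets of kinks. On the preimage of a kink, $\kappa_k^*\ell_k'=1$ almost everywhere. So for small $\rho$, the expected number of indices with $t_i\in\mathcal Z_k$ under $\mathbb Q_{\xi^*}$ is at most

$$n\sum_k\kappa_k^*\nu_k^*+\gamma p\le(1-3\gamma)p .$$

The choice of $\rho$ is uniform, by upper semicontinuity and the compactness in Lemma 3.

Call the data *regular* if this number is at most $(1-2\gamma)p$. By Hoeffding's inequality and (16), irregular data in $\mathcal B_\varepsilon$ have vanishing probability when $\varepsilon$ is small. By (14) with $s=0$ and a cutoff of radius $\varepsilon$, we have $\mathbb P(\mathcal B_\varepsilon)\gtrsim1$. Hence the set $\mathcal U$ of regular data in $\mathcal G\cap\mathcal B_\varepsilon$ has probability $\gtrsim1$.

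*Stability.* Let $U\in\mathcal U$ and $U'\in\mathcal G$ satisfy $\|U-U'\|_F\le\eta\sqrt n$. Denote their solutions by $(\theta,t,\ell)$ and $(\theta',t',\ell')$. The optimality conditions and $\langle\ell'-\ell,t'-t\rangle\ge0$ give

$$n\lambda\|\theta'-\theta\|^2\le\ell'^\top(U'-U)\theta-\ell^\top(U'-U)\theta'\lesssim\eta n .$$

So $\|t'-t\|^2\lesssim\eta n$. For small $\eta$, at most $\gamma p$ margins move by more than $\rho$. Therefore $|\ell_i'-\ell_i|\le\varepsilon$ outside a set of at most $(1-\gamma)p$ indices.

The optimality conditions also give $\|U^\top(\ell'-\ell)\|\lesssim\sqrt\eta\,n$. The sparse lower bound then yields

$$\|\ell'-\ell\|\lesssim(\varepsilon+\sqrt\eta)\sqrt n .$$

Thus the configuration of $U'$ lies in $\mathcal B_{O(\varepsilon)}$ once $\eta$ is small.

By Gaussian concentration, the data lie within $\eta\sqrt n$ of $\mathcal U$ except with exponentially small probability. So $\mathcal B_\varepsilon^c$ has exponentially small probability for every $\varepsilon>0$. Now apply (16) to $\mathcal E=\{\chi\ne1\}$ with $\varepsilon\ll\varrho^2$, and use (8). This proves (15). Together with Lemma 3, it proves part (a).

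**Step 5: the saddlepoint formula.** Let $\mathbf c=(b-B,\mathfrak h-h)$ and $\mathsf L=\nabla\mathbf c$. Subtracting $\frac\Lambda2|b-B|^2$ from $\mathcal A_h$ changes neither its stationary points nor the Hessian determinant at those points. After this subtraction, the Hessian in $(\xi,T,\mu)$ has the form

$$\begin{pmatrix}\mathsf S&-I&0\\-I&\mathsf F&\mathsf L^\top\\0&\mathsf L&0\end{pmatrix},\qquad|\det|=\det(I-\mathsf F\mathsf S)\det(\mathsf L\mathsf S_F\mathsf L^\top).\tag{17}$$

At the typical point this is $\asymp1$, by Steps 2 and 3. The derivatives of $\mathcal A_h$ of each order are uniformly bounded nearby. The implicit function theorem therefore gives the branch $(\xi_h,T_h,\mu_h)$ on a ball of fixed radius, with bounded derivatives. By Lemma 5(iii), $\Psi\asymp1$ on a possibly smaller ball.

The gradient $\nabla\Gamma$ consists of the last $d$ coordinates of $\mu_h$, so it vanishes at $h^*$. Differentiating the stationarity equations shows that $\nabla^2\Gamma$ is the last $d\times d$ block of $(\mathsf L\mathsf S_F\mathsf L^\top)^{-1}$. Hence $\nabla^2\Gamma\asymp I$.

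Put

$$F_h(T)=\mathcal A_h(\xi_h,T,\mu_h)+\Gamma(h)-\tfrac\Lambda2|b-B|^2 .$$

This function and its gradient vanish at $T_h=\nabla\mathcal K(\xi_h)$. By Lemmas 4 and 5(i) and the coarea formula, the measure $E\mapsto\mathbb E[\chi\,\mathbf 1\{\hat h\in E\}]$ has density

$$\Big(\frac{2\pi}n\Big)^{K/2}e^{-n\Gamma(h)}\int\chi\,\big(\psi+O(1/n)\big)\,e^{nF_h(T)}\,\delta(\mathbf c)\,d\mathbb Q_{\xi_h}.$$

The inequalities (13) have uniform slack. So Lemma 6 applies with the same $\mathsf F_+$ when $\varrho$ is small and $|h-h^*|\ll\varrho$. With $m=K+d$ and (17), it evaluates the density as

$$(n/2\pi)^{d/2}\,e^{-n\Gamma(h)}\big(\Psi(h)+O(1/n)\big).$$

Fix such a $\varrho$, and take $c_1$ from (15). Then choose $\varepsilon_1\ll\varrho$ so small that $\Gamma\le c_1/2$ on the ball of radius $\varepsilon_1$. The mass omitted by $\chi$ is at most $e^{-c_1n}$, which proves (4). ∎

### A.6 Proof of Corollary 2

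Since $\Gamma''\asymp1$, the map $h\mapsto z$ is a smooth change of variable. The function $G$ satisfies $G\asymp1$ and has bounded derivatives. In the variable $z$, the density in (4) is $\sqrt n\,\varphi(\sqrt nz)G(z)$ on an interval $[z_-,z_+]$. By Theorem 1(a), the mass outside this interval is exponentially small.

Write $G(s)=G(0)+sG_1(s)$. Integration by parts gives

$$\int_z^{z_+}\sqrt n\,\varphi(\sqrt ns)G(s)\,ds=G(0)Q(\sqrt nz)+\frac{\varphi(\sqrt nz)G_1(z)}{\sqrt n}+O\Big(\frac{Q(\sqrt nz)}n\Big)+O(e^{-cn}).$$

Taking $z=z_-$ and using that the total mass is one shows that $G(0)=1+O(1/n)$.

Choose $\varepsilon_2$ so small that all the exponentially small terms are $O(Q(\sqrt nz)/n)$ for $|h-h^*|\le\varepsilon_2$. In that range the integral is $\asymp Q(\sqrt nz)$, so (5) follows.

The second statement follows from $\varphi(w)\lesssim(1+|w|)Q(w)$. The third follows from $Q(w)=\varphi(w)w^{-1}(1+O(w^{-2}))$ for $w>0$, together with $G(z)/z=\Psi(h)/\Gamma'(h)$. ∎
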